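# Which modulus-based solutions of a weighted horizontal linear complementarity problem are attracting?

Claude

*Autonomous unpublished manuscript*

**Keywords:** Weighted linear complementarity problem; Modulus-based methods; Attracting fixed points; Half-plane property; P-matrices

**Abstract.** Under the column $\mathcal W$-property, a weighted horizontal linear complementarity problem of order $n$ with $p$ zero weights has one solution, while its modulus-based system has $2^{n-p}$. For nondegenerate problems, we label these by the subsets $S$ of the indices with positive weight, and we ask which of them are attracting. We first consider the iteration in which the matrices $A,B$ are not split. For positive weights, we prove that each solution is hyperbolic with exactly $|S|$ unstable directions, for all data and diagonal parameters, if and only if $\det(A+BZ)\ne0$ for every diagonal $Z$ with entries in the open right half-plane. Exactly one solution is then attracting. Without this condition, $|S|$ must still be even at an attracting solution, and there is no other restriction: if zero weights are allowed, every family of even sets occurs. In particular, the largest number of attracting solutions is $2^{n-p-1}$ for $1\le p<n$. Finally, for positive weights and matrices with positive diagonal entries, the largest number is $2^n-1$ for the Jacobi splitting and, if $n\geq2$, it is $2^n$ for the Gauss–Seidel splitting.

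## 1. Introduction

### 1.1. Formulation of the problem

Given $A,B\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a weight $w\ge0$, the weighted horizontal linear complementarity problem (WHLCP) asks for $\xi,\eta\in\mathbb R^n$ with

$$A\xi-B\eta=q,\qquad \xi\ge0,\qquad\eta\ge0,\qquad\xi\circ\eta=w. \tag{1}$$

Weighted problems go back to Potra [1]. We assume throughout that $\{A,B\}$ has the column $\mathcal W$-property [2], so that (1) has a unique solution $(\xi^*,\eta^*)$ [3].

Modulus-based methods were developed for unweighted problems in [4–7]; see [8] for a recent survey. Mezzadri [9] extended them to (1) as follows. Let $\tilde x_i=w_i/(4x_i)$ if $w_i>0$, and $\tilde x_i=0$ otherwise. For a positive diagonal matrix $\Gamma$, set

$$\xi(x)=\Gamma(|x|+x+|\tilde x|-\tilde x),\qquad \eta(x)=\Gamma^{-1}(|x|-x+|\tilde x|+\tilde x).$$

The modulus-based system is

$$F(x):=A\xi(x)-B\eta(x)-q=0. \tag{2}$$

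If $p$ weights are zero, (2) has $2^{n-p}$ solutions, and each of them gives $(\xi^*,\eta^*)$ [9, Theorem 1 and Remark 4]. (The parameters in [9] also allow a rescaling of the $x_i$ with $w_i=0$, which does not affect stability.)

Given splittings $A=M_A-N_A$ and $B=M_B-N_B$, the matrix splitting method of [9] can be written as

$$x^{(k+1)}=x^{(k)}-M^{-1}F(x^{(k)}),\qquad M=M_A\Gamma+M_B\Gamma^{-1}. \tag{3}$$

The Jacobi and Gauss–Seidel methods take for $M_A,M_B$ the diagonal and the lower triangular parts of $A,B$, respectively. We call the choice $M_A=A$, $M_B=B$ the *unsplit iteration*. It is the weighted counterpart of the modulus methods of [4,5].

### 1.2. Aim and novelty

All the solutions of (2) are fixed points of (3). In [9], sufficient conditions are given for the positive or the negative solution to be attracting. They require an M-matrix assumption and a parameter that is large or small in terms of the unknown solution. It is also shown there that at most one solution can satisfy conditions of this type, and the conclusions of [9] state that only one solution is attracting. However, the failure of a sufficient condition does not imply instability, and we know of no analysis of the remaining solutions.

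We therefore ask which of the $2^{n-p}$ solutions are attracting, and how many can be. For nondegenerate problems, defined in Section 1.3, we obtain the following answers.

- In Section 3, we characterize the pairs $\{A,B\}$ for which the unsplit iteration has one attracting solution of a prescribed form, for all $q$, $w>0$ and $\Gamma$. For these pairs we find the number of unstable directions at every solution. All monotone pairs are included, with no M-matrix assumption and no threshold on $\Gamma$.
- In Section 4, we determine all the families of solutions that can be attracting for the unsplit iteration when zero weights are allowed. The only obstruction is a parity rule.
- In Section 5, we find the largest number of attracting solutions of the Jacobi and Gauss–Seidel methods, for $w>0$ and matrices with positive diagonal entries.

Section 6 contains examples in exact arithmetic. One of them satisfies the hypotheses of the convergence theorems of [9] and has two attracting solutions. This does not affect those theorems, but it shows that the uniqueness statement needs further assumptions.

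Several of our tools come from other fields. The condition in Section 3 is the half-plane property of polynomials [10], which here amounts to a bound on a structured singular value [11]. The continuation argument for its sufficiency is of the kind used for inertia theorems, inertia-preserving matrices and D-stability [12–14]. A parity bound similar to ours holds for the stable equilibria of threshold-linear networks [15, Corollary 2.7]. The construction in Section 4 is suggested by gyroscopic stabilization, which is possible only for an even degree of instability [16]. It uses a skew-symmetric matrix that also appears in Rump's work on the sign-real spectral radius [17].

### 1.3. Definitions and notation

A *column representative* of $\{A,B\}$ is a matrix whose $i$-th column is $A_{\cdot i}$ or $B_{\cdot i}$, for each $i$. The column $\mathcal W$-property means that the determinants of these matrices are all positive or all negative. Their sum is $\det(A+B)$, which thus has the same sign. For $B=I$, the property says that $A$ is a P-matrix, i.e., that its principal minors are positive.

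A matrix is *positive stable* if all its eigenvalues have positive real part. We write $e$ for the vector of ones, $e_j$ for the unit vectors, and $\mathrm i$ for the imaginary unit. The cyclic permutation matrix of order 3 with $\Pi_{12}=\Pi_{23}=\Pi_{31}=1$ is denoted by $\Pi$.

Let $\mathcal I=\{i:w_i>0\}$ and $\mathcal Z=\{i:w_i=0\}$. The problem is *nondegenerate* if $\xi_i^*\ne\gamma_{ii}^2\eta_i^*$ for all $i$. On $\mathcal Z$ this is strict complementarity, and on $\mathcal I$ it excludes one value of each $\gamma_{ii}$.

Let $G$ be the Jacobian of the iteration map of (3) at a solution. We call the solution *attracting* if $\rho(G)<1$ and *unstable* if $\rho(G)>1$. In the first case, (3) converges to it from all nearby points [18, p. 145]. The solution is *hyperbolic* if $G$ has no eigenvalue of modulus 1. Its *index* is the number of eigenvalues of modulus greater than 1, counted with multiplicity.

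Replacing $A,B,\xi,\eta$ by $A\Gamma,B\Gamma^{-1},\Gamma^{-1}\xi,\Gamma\eta$ preserves $w$ and the column $\mathcal W$-property. Hence, we take $\Gamma=I$ unless otherwise stated.

## 2. The Jacobian at the modulus-based solutions

Let the problem be nondegenerate. At a solution $x$ of (2), we have $x_i=(\xi_i^*-\eta_i^*)/2\ne0$ for $i\in\mathcal Z$. For $i\in\mathcal I$, the component $x_i$ is either $\xi_i^*/2$ or $-\eta_i^*/2$, and these choices are independent. Set

$$d_i=\frac{w_i}{4x_i^2},\qquad D=\operatorname{diag}(d_i),\qquad\Sigma=\operatorname{diag}(\operatorname{sign}x_i).$$

For $i\in\mathcal I$, the two choices give $d_i=\eta_i^*/\xi_i^*$ and $d_i=\xi_i^*/\eta_i^*$, so exactly one of them has $d_i>1$. Thus, for each $S\subseteq\mathcal I$ there is exactly one solution $x^S$ with

$$\{i:d_i>1\}=S.$$

We call $x^\emptyset$ the *dominant* solution. It takes the value of larger modulus in every component, and it is the solution singled out in [9, Corollary 1].

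Let $R$ be the column representative with $R_{\cdot i}=A_{\cdot i}$ if $x_i>0$ and $R_{\cdot i}=B_{\cdot i}$ if $x_i<0$. Let $\hat R=A+B-R$ be the complementary one. Finally, set $N=M-(A+B)$ and $C=(A+B)^{-1}(B-A)$.

**Lemma 1.** *At a solution of a nondegenerate problem,*

$$G=I-2M^{-1}(R+\hat RD),\qquad I+G=2M^{-1}\big(N+\hat R(I-D)\big). \tag{4}$$

*For the unsplit iteration, we also have*

$$G=C\Sigma(I-D)-D, \tag{5}$$

$$(I-G)(I+G)^{-1}=(I-D)^{-1}(\hat R^{-1}R+D), \tag{6}$$

*and, for $\lambda\ne-1$ and $\nu=(\lambda-1)/(\lambda+1)$,*

$$(A+B)(\lambda I-G)=(\lambda+1)\big[R+\hat R\big(D+\nu(I-D)\big)\big]. \tag{7}$$

**Proof.** If $x_i>0$, then $\xi_i=2x_i$ and $\eta_i=w_i/(2x_i)$, so the $i$-th column of $F'$ is $2(A_{\cdot i}+d_iB_{\cdot i})$. If $x_i<0$, then $\eta_i=-2x_i$ and $\xi_i=-w_i/(2x_i)$, so this column is $2(B_{\cdot i}+d_iA_{\cdot i})$. This proves (4).

Now let $M=R+\hat R$, so that $N=0$. Since $2\hat R=(A+B)(I+C\Sigma)$, we obtain (5). Next,

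$$2(I+G)^{-1}=(I-D)^{-1}(\hat R^{-1}R+I),$$

and subtracting $I$ gives (6). Finally, $(A+B)(\lambda I-G)=(\lambda+1)R+\hat R((\lambda-1)I+2D)$, which is (7). $\square$

**Remark 1.** If $w_i>0$ and $\xi_i^*=\eta_i^*$, then $d_i=1$ at every solution. By (4), $-1$ is then an eigenvalue of $G$ for the unsplit iteration. This is why we exclude such ties.

## 3. Pairs with exactly one attracting solution

In this section and in the next one, we consider the unsplit iteration.

### 3.1. The half-plane property

**Definition 1.** The pair $\{A,B\}$ has the *half-plane property* if $\det(A+BZ)\ne0$ for every complex diagonal matrix $Z$ whose diagonal entries have positive real part.

The property does not depend on $\Gamma$. It also passes from $\{A,B\}$ to $\{R,\hat R\}$, since $z\mapsto1/z$ preserves the open right half-plane. To give sufficient conditions, we use the structured singular value

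$$\mu=\max\{\rho(C\Phi):\ \Phi\text{ complex diagonal},\ |\phi_{ii}|\le1\text{ for all }i\}.$$

**Lemma 2.** *The half-plane property holds if and only if $\mu\le1$. If $AVB^T+BVA^T$ is positive semidefinite for some positive diagonal $V$, then $\mu\le1$. If this matrix is positive definite, then $\mu<1$.*

**Proof.** The map $\Phi=(I-Z)(I+Z)^{-1}$ sends the matrices of Definition 1 onto the diagonal matrices with all $|\phi_{ii}|<1$, and

$$(A+B)(I-C\Phi)=2(A+BZ)(I+Z)^{-1}.$$

The matrix $I-C\Phi$ is nonsingular for all these $\Phi$ exactly when $\mu\le1$.

For the other claims, observe that $\mu\le\|V^{-1/2}CV^{1/2}\|_2$ and that

$$(A+B)(V-CVC^T)(A+B)^T=2(AVB^T+BVA^T).\qquad\square$$

The matrix $AVB^T+BVA^T$ does not depend on $\Gamma$, and for $V=I$ its semidefiniteness is the usual monotonicity of the pair. When $B=I$, it is positive definite for a suitable $V$ if $A$ is positive definite, not necessarily symmetric. The same holds if $A$ is an $H_+$-matrix, by the diagonal stability of its comparison matrix [19, Chapter 6].

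### 3.2. The index formula

**Theorem 1.** *Let $\{A,B\}$ have the column $\mathcal W$-property. For the unsplit iteration, the following statements are equivalent.*

(I) *$\{A,B\}$ has the half-plane property.*

(II) *For all $\Gamma$, $q$ and $w>0$ that give a nondegenerate problem, every solution $x^S$ is hyperbolic of index $|S|$.*

(III) *For all $\Gamma$, $q$ and $w>0$ that give a nondegenerate problem, the dominant solution is attracting.*

*If they hold, exactly $\binom nk$ solutions have index $k$, and the dominant solution is the only attracting one.*

**Proof.** Assume (I). At $x^S$, consider

$$H_t=(I-D)^{-1}(\hat R^{-1}R+D+tI),\qquad t\ge0.$$

If $H_t$ had an eigenvalue $\mathrm i\omega$ with $\omega$ real, then $R+\hat RZ$ would be singular for $Z=D+tI-\mathrm i\omega(I-D)$. The diagonal entries of $Z$ have real parts $d_i+t>0$, so this is impossible. Hence, the number of eigenvalues of $H_t$ in the left half-plane does not depend on $t$. Since $H_t/t\to(I-D)^{-1}$ as $t\to\infty$, this number is $|S|$.

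By (6), the eigenvalues of $H_0$ are $(1-\lambda)/(1+\lambda)$, where $\lambda$ ranges over the eigenvalues of $G$. Their real parts have the sign of $1-|\lambda|$, which gives (II). Clearly, (II) implies (III).

Now assume that (I) fails, so that $\det(A+BZ)=0$ for some $Z=\operatorname{diag}(z_i)$ with $\operatorname{Re}z_i>0$. We construct a problem whose dominant solution is unstable.

If $\operatorname{Im}z_i\ge0$, set $x_i=1$ and $\zeta_i=z_i$. Otherwise, set $x_i=-1$ and $\zeta_i=1/z_i$. With $R,\hat R$ defined by these signs,

$$\det\big(R+\hat R\operatorname{diag}(\zeta_i)\big)=0,\qquad0\le\arg\zeta_i<\pi/2.$$

Choose $\nu$ with $\max_i\arg\zeta_i<\arg\nu<\pi/2$. Each $\zeta_i$ lies in the cone generated by $1$ and $\nu$, and not on the ray of $\nu$. Therefore,

$$\zeta_i=c_i\big(d_i+\nu(1-d_i)\big)\qquad\text{for some }c_i>0,\ 0<d_i\le1.$$

Set $\gamma_{ii}=c_i^{-x_i/2}$. For the pair $\{A\Gamma,B\Gamma^{-1}\}$, the bracket in (7) equals $(R+\hat R\operatorname{diag}(\zeta_i))\operatorname{diag}(c_i^{-1/2})$, which is singular. The identity (7) is algebraic and remains valid when some $d_i=1$. Thus, the matrix $G$ given by (4) has the eigenvalue $(1+\nu)/(1-\nu)$, whose modulus exceeds 1.

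By continuity, we can slightly decrease the $d_i$ that equal 1 and still have $\rho(G)>1$. Finally, set $w_i=4d_i$ and choose $q$ so that $F(x)=0$. The resulting problem is nondegenerate, and $x$ is its dominant solution. Hence, (III) fails. $\square$

Under the slightly stronger condition $\mu<1$, we can allow zero weights and locate the eigenvalues.

**Theorem 2.** *Let the problem be nondegenerate, with any $w\ge0$, and let $\mu<1$. For the unsplit iteration, the eigenvalues of $G$ at $x^S$ lie in the union of the discs*

$$|\lambda+d_i|\le\mu|1-d_i|,\qquad i=1,\dots,n,$$

*and $x^S$ is hyperbolic of index $|S|$. At the dominant solution,*

$$\rho(G)\le1-(1-\mu)\big(1-\max_id_i\big).$$

**Proof.** Let $G_t=tC\Sigma(I-D)-D$ for $0\le t\le1$, so that $G_1=G$ by (5). If $\lambda$ lies outside all the discs, then $\Phi=\Sigma(I-D)(\lambda I+D)^{-1}$ satisfies $\rho(C\Phi)\le\mu\max_i|\phi_{ii}|<1$. Hence, $\lambda I-G_t=(I-tC\Phi)(\lambda I+D)$ is nonsingular.

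A disc with $d_i<1$ lies in $|\lambda|\le d_i+\mu(1-d_i)<1$. A disc with $d_i>1$ lies in $|\lambda|\ge d_i-\mu(d_i-1)>1$. Thus, no eigenvalue of $G_t$ meets the unit circle, and the claims follow from $G_0=-D$. $\square$

## 4. Attracting solutions under the column $\mathcal W$-property

We now drop the half-plane property. The construction in this section reduces the stability of all the $x^S$ to that of certain submatrices of a single P-matrix.

### 4.1. Auxiliary lemmas

Let $K_k$ be the skew-symmetric matrix of order $k$ with entries $\operatorname{sign}(j-i)$. Define the polynomial $\pi_k$ and the vector $y$ by

$$\pi_k(s)=\tfrac12\big[(s+1)^k+(s-1)^k\big],\qquad y_j(s)=(s+1)^{k-j}(s-1)^{j-1},\quad j=1,\dots,k.$$

**Lemma 3.** *We have $\det(sI-K_k)=\pi_k(s)$ and $\operatorname{adj}(sI-K_k)e=y(s)$. The eigenvalues of $K_k$ are simple and lie on the imaginary axis, and its eigenvectors have no zero component. At each eigenvalue $s_0$,*

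$$y_1(s_0)/\pi_k'(s_0)=(1-s_0)/k.$$

**Proof.** Consecutive components of $(sI-K_k)y$ differ by $(s+1)y_{j+1}-(s-1)y_j=0$. The first component is $(s+1)y_1-\sum_jy_j=\pi_k(s)$. Hence, $(sI-K_k)y=\pi_ke$.

The roots of $\pi_k$ solve $((s+1)/(s-1))^k=-1$, so they are distinct and lie on the imaginary axis. At each root, $y$ is an eigenvector with no zero component. The first two statements follow.

Substituting $(s_0-1)^{k-1}=(s_0+1)^k/(1-s_0)$ into $\pi_k'$ gives $\pi_k'(s_0)=k(s_0+1)^{k-1}/(1-s_0)$, which is the last one. $\square$

Let $P$ be a P-matrix indexed by $\mathcal I\cup\mathcal Z$, with $\mathcal I=\{1,\dots,m\}$ and $\mathcal Z\neq\emptyset$. For $S\subseteq\mathcal I$, let $P_S$ be the principal submatrix on $S\cup\mathcal Z$, with the signs of the columns in $S$ reversed. We say that $P$ *realizes* a family $\mathcal F$ of subsets of $\mathcal I$ if

- $P_S$ is positive stable for $S\in\mathcal F$;
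- $P_S$ has an eigenvalue with negative real part for $S\notin\mathcal F$.

If $|S|$ is odd, then $\det P_S<0$, so $P_S$ has a negative eigenvalue. The next lemma shows that one additional index is enough to stabilize all the even sets at once.

**Lemma 4.** *For every $m\geq1$, there is a P-matrix with $|\mathcal Z|=1$ that realizes the family of all even subsets of $\mathcal I$.*

**Proof.** Let $\mathcal Z=\{0\}$ and

$$\hat P=\begin{pmatrix}\beta&-tv^T\\ e&K_m\end{pmatrix},\qquad v=(r,r^2,\dots,r^m)^T.$$

We choose the positive numbers $\beta$, $r<1$ and $t$ in this order. Notice that every principal submatrix of $K_m$ of order $k$ equals $K_k$.

We first obtain stability. We have $\hat P_\emptyset=\beta>0$. If $|S|=k\ge2$ is even, Lemma 3 gives

$$\det(sI+\hat P_S)=(s+\beta)\pi_k(s)-t\,v_S^Ty(s).$$

At $t=0$, the roots are $-\beta$ and the roots $s_0=\mathrm i\omega$ of $\pi_k$, where $\omega\neq0$ because $\pi_k(0)=1$. The derivative of such a root with respect to $t$ is

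$$\frac{v_S^Ty(s_0)}{(s_0+\beta)\pi_k'(s_0)}.$$

As $r\to0$, we have $v_S/r^{\min S}\to e_1$. By Lemma 3, the derivative divided by $r^{\min S}$ tends to $(1-\mathrm i\omega)/(k(\beta+\mathrm i\omega))$, whose real part is

$$\frac{\beta-\omega^2}{k(\beta^2+\omega^2)}.$$

Take $\beta$ smaller than all the finitely many values $\omega^2$ that occur for even $k\le m$. Then take $r$ small, so that all the derivatives have negative real part. For small $t>0$, all the roots lie in the open left half-plane. Thus, $\hat P_S$ is positive stable for every even $S$.

Next, we check the principal minors. Those that omit the index $0$ equal $\det K_k$, which is 1 for even $k$ and 0 for odd $k$. The minor on $\{0\}\cup T$, with $|T|=k\geq1$, is

$$\beta\det K_k+t\,v_T^T\operatorname{adj}(K_k)e.$$

For even $k$, it equals $\beta+O(t)$ and is positive for small $t$. For odd $k$, we have $\operatorname{adj}(K_k)e=y(0)=(1,-1,\dots,1)^T$. The minor is then $t$ times an alternating sum of decreasing positive numbers, and it is again positive.

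Hence, all principal minors of $\hat P$ are non-negative, and $P=\hat P+\delta I$ is a P-matrix for every $\delta>0$. For small $\delta$, the matrices $P_S$ with $|S|$ even remain positive stable. $\square$

We now show that any one set can be removed without affecting the others.

**Lemma 5.** *Let $P$ realize $\mathcal F$, and let $S_0\in\mathcal F$. Then, there is a P-matrix with three more indices in $\mathcal Z$ that realizes $\mathcal F\setminus\{S_0\}$.*

**Proof.** The matrix $Q=I+2\Pi$ is a P-matrix with eigenvalues $3$ and $\pm\mathrm i\sqrt3$. Let $a,b$ be vectors that vanish on $\mathcal Z$, with $a_i=1$ on $\mathcal I$, $b_i=-1$ on $S_0$, and $b_i=1$ on $\mathcal I\setminus S_0$. Set

$$P'=\begin{pmatrix}P&\delta\,be_1^T\\ \delta\,e_2a^T&\omega Q+\delta^2cI\end{pmatrix},\qquad c=\frac{|S_0|-1/2}{6\omega}.$$

We first take $\omega$ large, and then $\delta>0$ small. At $\delta=0$, the matrix $P'$ is a P-matrix, so it remains one for small $\delta$.

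At $\delta=0$, the spectrum of $P'_S$ consists of that of $P_S$ together with $3\omega$ and $\pm\mathrm i\sqrt3\,\omega$. Thus, if $S\notin\mathcal F$, an eigenvalue with negative real part persists. If $S\in\mathcal F$, stability is decided by the eigenvalue near $\lambda_0=\mathrm i\sqrt3\,\omega$ and by its conjugate. This eigenvalue is simple for large $\omega$.

Restrict $a,b$ to $S\cup\mathcal Z$ and put $h(\lambda)=-a^T(\lambda I-P_S)^{-1}b$. By taking the Schur complement of $\lambda I-P_S$, the characteristic equation of $P'_S$ near $\lambda_0$ becomes

$$\kappa^3-8\omega^3-2\omega\delta^2h(\lambda)\kappa=0,\qquad\kappa=\lambda-\omega-\delta^2c.$$

At $\delta=0$ and $\lambda=\lambda_0$, we have $\kappa=2\omega\zeta$ with $\zeta=\exp(2\pi\mathrm i/3)$. The implicit function theorem gives

$$\lambda=\lambda_0+\delta^2\big(c+\tfrac13\bar\zeta h(\lambda_0)\big)+O(\delta^4).$$

As $\omega\to\infty$, we have $h(\lambda_0)=-\lambda_0^{-1}\sum_{i\in S}b_i+O(\omega^{-2})$. Moreover, $\operatorname{Re}(-\bar\zeta/(3\lambda_0))=1/(6\omega)$ and $|S_0|+\sum_{i\in S}b_i=|S\triangle S_0|$, where $\triangle$ denotes the symmetric difference. Therefore,

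$$\operatorname{Re}\big(c+\tfrac13\bar\zeta h(\lambda_0)\big)=\frac{|S\triangle S_0|-1/2}{6\omega}+O(\omega^{-2}).$$

For large $\omega$, this is negative for $S=S_0$ and positive for every other $S$. The lemma follows by taking $\delta$ small. $\square$

### 4.2. The possible families of attracting solutions

**Theorem 3.** *Let $m\ge1$, and let $\mathcal F$ be a family of subsets of $\{1,\dots,m\}$. The following statements are equivalent.*

(I) *There is a nondegenerate WHLCP with the column $\mathcal W$-property and $\mathcal I=\{1,\dots,m\}$ for which the attracting solutions of the unsplit iteration are exactly the $x^S$ with $S\in\mathcal F$.*

(II) *Every set in $\mathcal F$ has even cardinality.*

*In (I), we can require that $B=I$, that all other solutions are unstable, and that $p=1+3\ell$, where $\ell$ is the number of even sets not in $\mathcal F$.*

**Proof.** By (4) with $N=0$,

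$$\det(I+G)=2^n\,\frac{\det\hat R}{\det(A+B)}\prod_{i=1}^n(1-d_i).$$

The quotient is positive by the column $\mathcal W$-property, so $\det(I+G)$ has the sign of $(-1)^{|S|}$. If $|S|$ is odd, $G$ has a real eigenvalue smaller than $-1$. Hence, (I) implies (II).

Conversely, assume (II). Lemma 4 and $\ell$ applications of Lemma 5 give a P-matrix $P$ that realizes $\mathcal F$, with $|\mathcal Z|=1+3\ell$. Set $A=\varepsilon P$ and $B=I$. Define $q$ and $w$ by prescribing the solution

$$(\xi_i^*,\eta_i^*)=(2,1)\ \text{ for }i\in\mathcal I,\qquad(\xi_i^*,\eta_i^*)=(0,1)\ \text{ for }i\in\mathcal Z.$$

At $x^S$, the pair $(\operatorname{sign}x_i,d_i)$ is $(1,\frac12)$ on $\mathcal I\setminus S$, $(-1,2)$ on $S$, and $(-1,0)$ on $\mathcal Z$. By (4), the $i$-th column of $I+G$ is

$$\begin{cases}e_i+O(\varepsilon),&i\in\mathcal I\setminus S,\\ -2\varepsilon P_{\cdot i}+O(\varepsilon^2),&i\in S,\\ \phantom{-}2\varepsilon P_{\cdot i}+O(\varepsilon^2),&i\in\mathcal Z.\end{cases}$$

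Thus, $m-|S|$ eigenvalues of $G$ tend to $0$ as $\varepsilon\to0$. To find the others, divide by $2\varepsilon$ the columns of $2\varepsilon\lambda I-(I+G)$ that lie in $S\cup\mathcal Z$. The resulting matrix tends to a block triangular one with diagonal blocks $-I$ and $\lambda I-P_S$. Its determinant, a polynomial in $\lambda$, therefore tends to $\pm\det(\lambda I-P_S)$.

By Hurwitz's theorem, the remaining eigenvalues of $G$ are

$$-1+2\varepsilon\lambda_j+o(\varepsilon),$$

where the $\lambda_j$ are the eigenvalues of $P_S$. For small $\varepsilon>0$, it follows that $x^S$ is attracting if $S\in\mathcal F$ and unstable otherwise. $\square$

**Corollary 1.** *Consider the nondegenerate problems of order $n$ with $p$ zero weights and the column $\mathcal W$-property. If $1\le p<n$, the largest number of attracting solutions of the unsplit iteration is $2^{n-p-1}$. If $p=0$ and $n\ge2$, it lies between $2^{n-2}$ and $2^{n-1}$.*

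**Proof.** The upper bounds count the even sets. For $p=1$, the bound is attained by Theorem 3 with $\ell=0$.

For larger $p$, append decoupled scalar problems with $A=B=1$ and solution $(0,1)$. Each of them adds the eigenvalue $0$ to $G$.

For $p=0$, take the problem with $p=1$ and replace $\xi_0^*=0$ by a small positive number, adjusting $q$ and $w$. At its $2^{n-2}$ attracting solutions, this only changes $d_0$ slightly, so they remain attracting. $\square$

**Remark 2.** Multiplying $A,B,q$ on the left by $(A+B)^{-1}$ preserves both the column $\mathcal W$-property and the unsplit iteration. Afterwards $A+B=I$, and the Jacobi and Gauss–Seidel methods coincide with the unsplit iteration. Hence, every family of even sets occurs for these two methods as well.

## 5. The Jacobi and Gauss–Seidel splittings

When $N\ne0$, the parity rule no longer holds. Diagonal dominance does not restore uniqueness either, whereas symmetry does for the Jacobi method.

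**Theorem 4.** *Consider the Jacobi method on nondegenerate problems with $w>0$, where $A,B$ have positive diagonal entries.*

(I) *At most $2^n-1$ solutions are attracting. For every $n$, this number is attained with $B=I$ and $A$ strictly diagonally dominant and positive definite.*

(II) *Let $J=A+B\operatorname{diag}(\eta_i^*/\xi_i^*)$. If $VJV^{-1}$ is symmetric for some positive diagonal $V$, then every solution other than the dominant one is unstable.*

**Proof.** Write $G=I-2T$ with $T=M^{-1}(R+\hat RD)$. The diagonal entries

$$t_{ii}=\frac{r_{ii}+d_i\hat r_{ii}}{r_{ii}+\hat r_{ii}}$$

exceed 1 exactly when $i\in S$. For $S=\{1,\dots,n\}$, the trace of $G$ is less than $-n$, so this solution is unstable.

To attain the bound, take $A=\varepsilon(nI+K_n)$, $B=I$, $\xi^*=e$ and $\eta^*=(1-\varepsilon)e$. Then $M=(1+n\varepsilon)I$ and $N=-\varepsilon K_n$. The $i$-th column of $\hat R(I-D)$ is $\varepsilon e_i$ for $i\notin S$, and it is $O(\varepsilon^2)$ for $i\in S$. Let $\Lambda_S$ be the orthogonal projector onto the coordinates outside $S$. By (4),

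$$G=-I+2\varepsilon(\Lambda_S-K_n)+O(\varepsilon^2).$$

If $(\Lambda_S-K_n)u=\lambda u$ with $\|u\|_2=1$, then $\operatorname{Re}\lambda=\|\Lambda_Su\|_2^2$. If this vanishes, $u$ is an eigenvector of $K_n$ that is zero outside $S$. By Lemma 3, this forces $S=\{1,\dots,n\}$. For every other $S$, the matrix $\Lambda_S-K_n$ is positive stable, and $x^S$ is attracting for small $\varepsilon>0$.

For (II), notice that $R+\hat RD=JE$, where $E$ is diagonal with entries $1$ if $x_i>0$ and $d_i$ if $x_i<0$. Thus, $T=M^{-1}JE$ is diagonally similar to the symmetric matrix

$$(M^{-1}E)^{1/2}\,VJV^{-1}\,(M^{-1}E)^{1/2}.$$

If $i\in S$, this matrix has the diagonal entry $t_{ii}>1$, and therefore an eigenvalue greater than 1. Hence, $G$ has an eigenvalue smaller than $-1$. $\square$

**Remark 3.** In the experiments of [9, Sections 5.2 and 5.3], the ratio $\eta_i^*/\xi_i^*$ is constant, and $A,B$ are symmetric or can be symmetrized by the same diagonal similarity. Theorem 4(II) thus accounts for the single attracting solution observed there for the Jacobi method.

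**Theorem 5.** *For every $n\ge2$, there is a nondegenerate problem with $w>0$ for which all $2^n$ solutions are attracting for the Gauss–Seidel method. The matrices $A,B$ can be taken strictly diagonally dominant by columns, with positive diagonal entries.*

**Proof.** By forming block diagonal problems, it suffices to treat $n=2$ and $n=3$. We take, respectively,

$$A=\begin{pmatrix}4&-2\\1&4\end{pmatrix},\qquad B=\begin{pmatrix}4&-2\\-3&4\end{pmatrix},$$

$$A=\begin{pmatrix}8&-2&0\\-2&8&-2\\-1&-2&8\end{pmatrix},\qquad B=\begin{pmatrix}8&-2&0\\-2&8&-2\\2&-2&8\end{pmatrix}.$$

Column diagonal dominance gives the column $\mathcal W$-property. Let $\xi^*=e$ and $\eta^*=(1-\varepsilon)e$. By (4), we have $G=-I+2W$, where

$$W=M^{-1}\big(N+\hat R(I-D)\big)\to M^{-1}N\qquad\text{as }\varepsilon\to0.$$

The polynomial $\det(gM-N)$ is $8g(8g-1)$ for $n=2$ and $16g(16g-1)^2$ for $n=3$. Thus, for small $\varepsilon$, the matrix $W$ has one simple real eigenvalue near $0$, and its other eigenvalues are near $1/8$ or $1/16$. It remains to prove that the first one is positive, that is, that $\det W>0$.

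We have $\det M>0$. Since the first column of $N$ is zero,

$$\det\big(N+\hat R(I-D)\big)=(1-d_1)\big(c\,\hat r_{n1}+O(\varepsilon)\big),$$

with $c=-4$ for $n=2$ and $c=16$ for $n=3$. If $1\notin S$, then $1-d_1>0$ and $c\,\hat r_{n1}=c\,b_{n1}>0$. If $1\in S$, then $1-d_1<0$ and $c\,\hat r_{n1}=c\,a_{n1}<0$. In both cases $\det W>0$ for small $\varepsilon>0$, and hence $\rho(G)<1$. $\square$

## 6. Examples

**Example 1 (two attracting solutions under the hypotheses of [9]).** Let $\Gamma=I$ and

$$A=\begin{pmatrix}1&4\\-3&7\end{pmatrix},\qquad B=10I,\qquad q=\begin{pmatrix}10\\30\end{pmatrix},\qquad w=\begin{pmatrix}40\\10\end{pmatrix}.$$

The solution is $\xi^*=(10,10)^T$, $\eta^*=(4,1)^T$. At $x^\emptyset=(5,5)^T$, we have $D=\operatorname{diag}(0.4,0.1)$. Hence,

$$B(I-2D)=\operatorname{diag}(2,8)>\operatorname{diag}(1,7),\qquad\langle A\rangle+BD=\begin{pmatrix}5&-4\\-3&8\end{pmatrix},$$

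where $\langle A\rangle$ is the comparison matrix of $A$. The last matrix is an M-matrix, and the hypotheses of [9, Theorems 4 and 6] hold with $\gamma=\alpha=1$. Formula (4) gives the following values of $187\,(\operatorname{tr}G,\det G)$.

| Method | $x^\emptyset=(5,5)^T$ | $x^{\{1\}}=(-2,5)^T$ |
|---|---|---|
| Jacobi | $(28,\ 49)$ | $(-227,\ 106)$ |
| Gauss–Seidel | $(4,\ 25)$ | $(-251,\ 82)$ |

In all four cases $|\operatorname{tr}G|<1+\det G<2$, so both solutions are attracting for both methods. Since $A$ is positive definite, only $x^\emptyset$ is attracting for the unsplit iteration, by Theorem 1.

**Example 2 (all even sets with positive weights).** Let $n=3$, $A=I+16\Pi$, $B=40I$, $\xi^*=2e$ and $\eta^*=e$. Here $A$ is a P-matrix. The determinant of the bracket in (7) is $(21+20\nu)^3+16^3$ for $S=\emptyset$. For each $S$ with $|S|=2$, it is

$$(42-\nu)^2(21+20\nu)+16^3(2-\nu)^2=20\nu^3+2437\nu^2+17132\nu+53428.$$

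By the Routh–Hurwitz criterion, both cubics have all their roots in $\operatorname{Re}\nu<0$, which corresponds to $|\lambda|<1$. Thus, the unsplit iteration has four attracting solutions, and the upper bound of Corollary 1 for $p=0$ is attained when $n=3$.

**Example 3 (attraction is only local).** Let $n=1$, $A=1$, $B=2$ and $w=4$, so that Theorem 1 applies for $q\neq-2$. The iteration map is

$$g(x)=\frac x3+\frac4{3x}+\frac q3\quad(x>0),\qquad g(x)=-\frac x3+\frac2{3x}+\frac q3\quad(x<0).$$

Set $q=3y-4$ with $-1/10\le y\le-1/20$. Then $g(2)=y$ and $g(y)=\frac23(y+1/y)-\frac43<0$. The third iterate of $2$ is less than $1.2$ at $y=-1/10$ and greater than $3.4$ at $y=-1/20$. It therefore equals $2$ for some $y$ in between.

Since $g'(2)=0$, the resulting cycle of length three is attracting. Hence, an interval of starting points does not converge to any solution, although exactly one solution is attracting.

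## 7. Conclusions

We have studied which solutions of the modulus-based system of a nondegenerate WHLCP are attracting. For the unsplit iteration with positive weights, the half-plane property is necessary and sufficient for the dominant solution to be attracting for all data and diagonal parameters. In that case $x^S$ has exactly $|S|$ unstable directions. Under the column $\mathcal W$-property alone, with zero weights allowed, the attracting solutions can form any family of even sets, and no other family. For the Jacobi and Gauss–Seidel splittings, $2^n-1$ and $2^n$ solutions, respectively, can be attracting even with diagonally dominant matrices.

Two questions remain open. For $p=0$ and general $n$, we have determined the largest number of attracting solutions of the unsplit iteration only within a factor of two. Moreover, our results are local, and Example 3 shows that global convergence would require further assumptions or a modified iteration.
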